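\documentclass[10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\da}{\,\mathrm{d}a}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\Rem}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{An algebraic proof of the weighted a posteriori error estimate for sequential laminates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short algebraic proof is given for the weighted a posteriori estimate of Geihe and Rumpf, which controls the compliance error in the finite element approximation of optimal sequential laminates in two dimensions.
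Reciprocity reduces the error to the primal residual and a pointwise expression, which is then evaluated by polarization.
No Lagrangian, Taylor expansion or energy bound is needed.
Under the stationarity hypothesis of the original proof the remainder is obtained in closed form. It is of third order if the parameters stay away from the two points at which the lamination formula is undefined.
For positive definite elasticity tensors stationarity can be replaced by the volume constraint, at the price of one further term caused by active density bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper deals with the discretization error in planar compliance optimization. After relaxation the optimal material is a twofold sequential laminate, described at each point by an angle $\alpha$, a ratio $m$ and a density $\theta$, all of them explicit functions of the stress. Geihe and Rumpf \cite[Theorem~3.2]{GR16} bound the error in the compliance by weighted residuals for the displacement, for $m$ and for $\theta$, up to a remainder of higher order. The point of their estimate is that no residual for $\alpha$ appears, since eigenvectors depend discontinuously on the stress.

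Their proof takes the continuous and the discrete solution to be stationary points of a Lagrangian. It joins them by a curved path, along which the discrete state equation is solved for each intermediate angle, and applies the trapezoidal rule. The derivative in $\alpha$ is then removed by an invariance lemma resting on the Hashin--Shtrikman bound.

We replace all of this by one observation. In an optimal laminate, stress and strain can be expressed through a symmetric matrix $Z$ whose square is a multiple of the identity. By reciprocity, the continuous and the discrete laminate interact only through
\[
 ZZ_h+Z_hZ=Z^2+Z_h^2-(Z-Z_h)^2 .
\]
The first two terms on the right carry no orientation, which explains the absence of $\alpha$. The third gives the remainder. Apart from a standard integration by parts, the only other computation is the inversion of a $2\times2$ matrix.

{\it Review of related work.}
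For sequential laminates and their use in shape optimization see \cite{FM86,ABFJ97,Al02}. The proof in \cite{GR16} follows the dual weighted residual method \cite{BKR00,BR01}. The closest later result known to us is due to Conti, Geihe, Lenz and Rumpf \cite[Theorem~3.1]{CGLR18}. They use the elasticity tensor itself as the control, so that the trapezoidal rule for the Lagrangian has an explicit cubic remainder. Their indicator, however, contains the full difference of the tensors and hence the error in $\alpha$.

The ingredients of our argument are classical. Formula \eqref{eq:inverse} is the lamination formula in complementary form \cite{FM86,Al02}. That both families of layers are equally stressed is familiar from Michell trusses and their relation to laminates \cite{Mi04,AK93}. Identity \eqref{eq:betti} is Betti's reciprocity argument for two different materials, and related identities are used to estimate modeling errors \cite{OV00}. For the link between stationarity under rotations and the alignment of stress and strain see \cite{Pe89}. Terms measuring the mismatch of active sets, such as $\Rem_a$ below, appear in \cite{HH08}. Our contribution is the polarization step and the resulting exact error formula.

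Section~\ref{sec:basics} fixes the setting, and section~\ref{sec:main} proves the estimate for positive definite tensors. The order of the remainder is quantified in section~\ref{sec:remainder}. Section~\ref{sec:singular} extends the result to singular tensors under the stationarity hypothesis of \cite{GR16}.

\section{Compliance optimization and sequential laminates}\label{sec:basics}
Let $D\subset\R^2$ be a bounded polygonal Lipschitz domain, clamped on $\Gamma_D\subset\partial D$ and loaded by $g\in L^2(\Gamma_N;\R^2)$ on $\Gamma_N=\partial D\setminus\Gamma_D$. We write $l(\varphi)=\int_{\Gamma_N}g\cdot\varphi\da$, and $\eps[\varphi]$ for the symmetrized gradient. The solid phase has an isotropic elasticity tensor $A$ with Lam\'e parameters $\lambda$, $\mu$, where $\mu>0$ and $\kappa:=\lambda+\mu>0$. We set
\[
 \beta=\kappa+\mu,\qquad \gamma=\frac{\beta}{4\kappa\mu},\qquad\text{and note that}\quad \beta^2-\lambda^2=4\kappa\mu .
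\]

A laminate has parameters $q=(\alpha,m,\theta)\in\R\times[0,1]\times[\theta_0,1]$, where $\theta_0>0$ is the density threshold of \cite{GR16}. Its two families of layers have the volume fractions
\[
 k_1=\theta(1-m),\qquad k_2=\theta m .
\]
The columns $\tau_1,\tau_2$ of the rotation $Q$ by the angle $\alpha$ form the \emph{lamination frame}. In this frame the effective tensor $C^\ast[q]$ maps the two diagonal entries of the strain to those of the stress by the matrix
\begin{equation}\label{eq:tensor}
 \mathbf{C}=\frac{4\kappa\mu}{d}
 \begin{pmatrix}\beta k_1(1-k_1)&\lambda k_1k_2\\ \lambda k_1k_2&\beta k_2(1-k_2)\end{pmatrix},
 \qquad d=\beta^2(1-k_1)(1-k_2)-\lambda^2k_1k_2 ,
\end{equation}
and it multiplies the off-diagonal entry by a constant $c_0\ge0$. Since $d=\beta^2(1-\theta)+4\kappa\mu\,\theta^2m(1-m)$, this is formula (6) of \cite{GR16}. It presupposes $d>0$, that is $(m,\theta)\ne(0,1),(1,1)$, and so do we.

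The setting of \cite{GR16} asks for elliptic elasticity tensors, and the value $c_0=0$ of the ideal laminate is regularized in their computations. Accordingly, we assume until section~\ref{sec:singular} that the effective tensors are positive definite almost everywhere. This means $c_0>0$ and $k_1,k_2>0$.

Let $\sigma$ be a stress with eigenvalues $s_1,s_2$, and put $s=|s_1|+|s_2|$. The optimal parameters for $\sigma$ and a volume multiplier $\Lambda>0$ are given by \cite{ABFJ97}
\begin{equation}\label{eq:parameters}
 \sigma=Q\diag(s_1,s_2)Q^\top,\qquad m=\frac{|s_2|}{s},\qquad
 \theta=\min\{1,\max\{\theta_0,t\}\},\quad t=\sqrt{\gamma/\Lambda}\;s .
\end{equation}
If $\sigma=0$, then $\alpha$ and $m$ are arbitrary. We use these formulae only, and not their optimality.

Let $\Vh\subset H^1_{\Gamma_D}$ be a finite element space on a mesh with elements $T$, for instance the bi-quadratic space of \cite{GR16}. We consider $u\in H^1_{\Gamma_D}$, $u_h\in\Vh$ and measurable parameter functions $q$, $q_h$, with strains $\eps=\eps[u]$, $\eps_h=\eps[u_h]$ and stresses $\sigma=C^\ast[q]\eps$, $\sigma_h=C^\ast[q_h]\eps_h$. They are to satisfy
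\begin{equation}\label{eq:state}
 \int_D\sigma:\eps[\varphi]\dx=l(\varphi)\quad\forall\,\varphi\in H^1_{\Gamma_D},\qquad
 \int_D\sigma_h:\eps[\varphi_h]\dx=l(\varphi_h)\quad\forall\,\varphi_h\in\Vh ,
\end{equation}
and both $(q,\sigma,\Lambda)$ and $(q_h,\sigma_h,\Lambda_h)$ are to obey \eqref{eq:parameters} almost everywhere. Throughout, an index $h$ marks quantities formed from the discrete solution. The compliances are $J[q;u]=l(u)$ and $J[q_h;u_h]=l(u_h)$. The sensitivities of the energy density with respect to $\theta$ are denoted by
\[
 G=C^\ast_{,\theta}[q]\,\eps:\eps,\qquad G_h=C^\ast_{,\theta}[q_h]\,\eps_h:\eps_h .
\]

Finally, the primal residual is $r(\varphi)=l(\varphi)-\int_D\sigma_h:\eps[\varphi]\dx$. The edge residual $j_h$ is half the jump of the normal stress $\sigma_hn$ on interior edges, $\sigma_hn-g$ on $\Gamma_N$, and $0$ on $\Gamma_D$. For the indicators to be defined we need $\Div\sigma_h\in L^2(T)$ and $\sigma_hn\in L^2(\partial T)$ on each element. The $L^p(T)$ norm is written $\|\cdot\|_{0,p,T}$.

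\section{A posteriori error estimates based on polarization}\label{sec:main}
We first describe an optimal laminate at a single point by the two symmetric matrices
\[
 K=Q\diag(k_1,k_2)Q^\top,\qquad Z=Q\diag(s_1/k_1,\,s_2/k_2)Q^\top .
\]
Thus $K$ records the amount of material in each family of layers, and $Z$ the stress per unit of that material. Evidently $\sigma=KZ$ and $\tr K=\theta$.

\begin{lemma}[Strain in an optimal laminate]\label{lemma:strain}
If $C^\ast[q]$ is positive definite and $\sigma=C^\ast[q]\eps$ satisfies \eqref{eq:parameters}, then
\[
 \eps=A^{-1}\sigma+\gamma(1-\theta)Z,\qquad \gamma Z^2=G\,I,\qquad G=\gamma s^2/\theta^2 .
\]
\end{lemma}

\textbf{Proof.}
We work in the lamination frame. There $\sigma$ is diagonal, hence so are $A^{-1}\sigma$ and, as $c_0>0$, also $\eps$. The matrix in parentheses in \eqref{eq:tensor} has determinant $k_1k_2d$. Using $k_1+k_2=\theta$ we find
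\begin{equation}\label{eq:inverse}
 \mathbf{C}^{-1}=\frac1{4\kappa\mu}\begin{pmatrix}\beta&-\lambda\\-\lambda&\beta\end{pmatrix}
 +\gamma(1-\theta)\diag\Big(\frac1{k_1},\frac1{k_2}\Big).
\end{equation}
The first summand represents $A^{-1}$, which gives the formula for $\eps$. The choice of $m$ in \eqref{eq:parameters} says that $|s_1|/k_1=|s_2|/k_2=s/\theta$, so $Z^2=(s/\theta)^2I$. Finally, $\mathbf{C}_{,\theta}=-\mathbf{C}(\mathbf{C}^{-1})_{,\theta}\mathbf{C}$ and \eqref{eq:inverse} yield $G=\gamma\theta^{-2}\big(s_1^2/(1-m)+s_2^2/m\big)=\gamma s^2/\theta^2$.
\qed\medskip

The estimate will involve the two remainders
\begin{align*}
 \Rem_3&=\frac\gamma2\int_DM:(Z-Z_h)^2\dx,\qquad M=(1-\theta_h)K-(1-\theta)K_h,\\
 \Rem_a&=-\frac12\int_D(G-\Lambda+G_h-\Lambda_h)(\theta-\theta_h)\dx .
\end{align*}
Both are finite because $\theta,\theta_h\ge\theta_0$. Since $M=(\theta-\theta_h)K+(1-\theta)(K-K_h)$, the first is cubic in the differences between the two solutions. The second vanishes if no density bound is active, because then $G=\Lambda$ and $G_h=\Lambda_h$.

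\begin{theorem}[Weighted a posteriori error estimate]\label{theorem:main}
Let $(q,u)$ and $(q_h,u_h)$ be as in section~\ref{sec:basics}, with positive definite tensors. Let $\tilde u_h\in\Vh$ and $\tilde m_h,\tilde\theta_h\in L^\infty(D)$ be arbitrary. Then
\begin{equation}\label{eq:identity}
 J[q;u]-J[q_h;u_h]=r(u-\tilde u_h)-\frac12\int_D(G+G_h)(\theta-\theta_h)\dx+\Rem_3 .
\end{equation}
Define $\eta_T=\rho_T^{(u)}\omega_T^{(u)}+\rho_{\partial T}^{(u)}\omega_{\partial T}^{(u)}+\frac12\rho_T^{(m)}\omega_T^{(m)}+\frac12\rho_T^{(\theta)}\omega_T^{(\theta)}$ by
\[
\begin{aligned}
 \rho_T^{(u)}&=\|\Div\sigma_h\|_{0,2,T}, &\qquad \omega_T^{(u)}&=\|u-\tilde u_h\|_{0,2,T},\\
 \rho_{\partial T}^{(u)}&=\|j_h\|_{0,2,\partial T}, & \omega_{\partial T}^{(u)}&=\|u-\tilde u_h\|_{0,2,\partial T},\\
 \rho_T^{(m)}&=\|C^\ast_{,m}[q_h]\,\eps_h:\eps_h\|_{0,1,T}, & \omega_T^{(m)}&=\|m-\tilde m_h\|_{0,\infty,T},\\
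 \rho_T^{(\theta)}&=\|C^\ast_{,\theta}[q_h]\,\eps_h:\eps_h\|_{0,1,T}, & \omega_T^{(\theta)}&=\|\theta-\tilde\theta_h\|_{0,\infty,T}.
\end{aligned}
\]
Then the estimate
\begin{equation}\label{eq:estimate}
 |J[q;u]-J[q_h;u_h]|\le\sum_T\eta_T+\Rem
\end{equation}
holds in each of the following cases.
\begin{itemize}
\item[(a)] With $\Rem=|\Rem_3|$, if the two solutions are stationary in the density in the sense that
\[
 \int_DG\,(\theta-\theta_h)\dx=0,\qquad \int_DG_h\,(\tilde\theta_h-\theta_h)\dx=0 .
\]
\item[(b)] With $\Rem=|\Rem_3|+|\Rem_a|$, if they have the same volume, $\int_D\theta\dx=\int_D\theta_h\dx$.
\end{itemize}
\end{theorem}

Case (a) is Theorem~3.2 of \cite{GR16}. Its two conditions are the density components of the stationarity relations assumed in the proof given there. They need not hold when a density bound is active, which is why we add case (b).\medskip

\textbf{Proof.}
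We begin with \emph{reciprocity}. By \eqref{eq:state} we have $l(u_h)=\int_D\sigma:\eps_h\dx$ and $r(\tilde u_h)=0$, while $l(u)=r(u)+\int_D\sigma_h:\eps\dx$ by the definition of $r$. Hence
\begin{equation}\label{eq:betti}
 J[q;u]-J[q_h;u_h]=r(u-\tilde u_h)+\int_D(\sigma_h:\eps-\sigma:\eps_h)\dx .
\end{equation}
We insert the strains from Lemma~\ref{lemma:strain}. The terms with $A^{-1}$ cancel by symmetry. For the others we use $\sigma=KZ$, $\sigma_h=K_hZ_h$, and the fact that the trace of a product of three symmetric matrices does not depend on their order. \emph{Polarization} then gives
\begin{equation}\label{eq:polarization}
\begin{aligned}
 \sigma_h:\eps-\sigma:\eps_h
 &=\gamma(1-\theta)\tr(K_hZ_hZ)-\gamma(1-\theta_h)\tr(KZZ_h)=-\gamma\tr(MZZ_h)\\
 &=-\tfrac\gamma2\,M:\big(Z^2+Z_h^2-(Z-Z_h)^2\big)\\
 &=-\tfrac12(G+G_h)\tr M+\tfrac\gamma2\,M:(Z-Z_h)^2 .
\end{aligned}
\end{equation}
As $\tr M=(1-\theta_h)\theta-(1-\theta)\theta_h=\theta-\theta_h$, this proves \eqref{eq:identity}.

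For $v=u-\tilde u_h$, integration by parts on each element and the Cauchy--Schwarz inequality show
\[
 |r(v)|=\Big|\sum_T\Big(\int_T\Div\sigma_h\cdot v\dx-\int_{\partial T}j_h\cdot v\da\Big)\Big|
 \le\sum_T\Big(\rho_T^{(u)}\omega_T^{(u)}+\rho_{\partial T}^{(u)}\omega_{\partial T}^{(u)}\Big).
\]
In case (a) the middle term of \eqref{eq:identity} equals $-\frac12\int_DG_h(\theta-\tilde\theta_h)\dx$, whose modulus is at most $\frac12\sum_T\rho_T^{(\theta)}\omega_T^{(\theta)}$. In case (b) it equals $\Rem_a$, because $\Lambda+\Lambda_h$ is constant. The unused terms of $\eta_T$ are nonnegative, and \eqref{eq:estimate} follows.
\qed

\begin{remark}[Comparison with the original remainder]
The term for $m$ was not needed. In fact $\rho_T^{(m)}=0$, since differentiating \eqref{eq:inverse} in $m$ gives
\[
 C^\ast_{,m}[q]\,\eps:\eps=\gamma\theta(1-\theta)\big((s_2/k_2)^2-(s_1/k_1)^2\big)=0,
\]
and likewise for $q_h$. In case (a) the first order terms of \eqref{eq:identity} are therefore exactly those of the error representation in \cite{GR16}. So $\Rem_3$ is the error of the trapezoidal rule used there, an integral of third derivatives of the Lagrangian, in closed form. Nothing has been moved into the remainder.
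\end{remark}

\section{Estimation of the remainder}\label{sec:remainder}
We now make precise in which sense the remainders are of higher order. For $\Rem_3$ we keep the denominator $d$ away from zero, the same condition that keeps the derivatives of $C^\ast$ in the remainder of \cite{GR16} bounded. It holds, for instance, if $m$ and $m_h$ stay in a compact subset of $(0,1)$.

\begin{proposition}[Order of the remainders]\label{prop:order}
In the setting of Theorem~\ref{theorem:main} the following holds.
\begin{itemize}
\item[(i)] If $d,d_h\ge d_0>0$ almost everywhere, then with $c=c(\lambda,\mu,d_0)$
\[
 |\Rem_3|\le c\int_D\big(|q-q_h|\,|\eps-\eps_h|^2+|q-q_h|^3\,|\eps|^2\big)\dx .
\]
\item[(ii)] Suppose that the scaled stress norms from \eqref{eq:parameters} satisfy $\|t-t_h\|_{0,\infty,D}\le\delta$. Then
\[
 |\Rem_a|\le\frac{3(\Lambda+\Lambda_h)}{2\theta_0^2}\,\delta^2\,|E_\delta|,\qquad
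 E_\delta=\{0<|t-\theta_0|<\delta\}\cup\{0<|t-1|<\delta\}.
\]
For bounded $\Lambda_h$ this is $o(\delta^2)$ as $\delta\to0$, and it is $O(\delta^3)$ if $|E_\delta|=O(\delta)$.
\end{itemize}
\end{proposition}

\textbf{Proof.}
(i) In the lamination frame the diagonal of $Z$ arises from that of $\eps$ by multiplication with $\diag(1/k_1,1/k_2)\,\mathbf{C}$. The divisions cancel, because the $i$th row of \eqref{eq:tensor} contains the factor $k_i$. Thus $Z=L[q]\eps$ for a linear map $L[q]$ which is smooth in $q$ on $\{d>0\}$ and periodic in $\alpha$. By compactness, $L$ and $K$ are bounded and Lipschitz continuous on the set of parameters with $d\ge d_0$. It follows that
\[
 |M|\le c\,|q-q_h|,\qquad |Z-Z_h|\le c\,\big(|\eps-\eps_h|+|q-q_h|\,|\eps|\big),
\]
which implies the bound.

(ii) Lemma~\ref{lemma:strain} gives $G-\Lambda=\Lambda(t^2-\theta^2)/\theta^2$. At a point where $(G-\Lambda)(\theta-\theta_h)\ne0$ we thus have $t\ne\theta$ and $\theta\ne\theta_h$. By \eqref{eq:parameters}, $\theta$ is then one of the bounds $\theta_0$, $1$ and lies strictly between $t$ and $t_h$. So the point belongs to $E_\delta$, and
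\[
 |t^2-\theta^2|\,|\theta-\theta_h|\le\delta(2+\delta)\min\{1,\delta\}\le3\delta^2 .
\]
The same reasoning applies to $(G_h-\Lambda_h)(\theta-\theta_h)$, and integration gives the bound. The sets $E_\delta$ depend only on the continuous solution and decrease to the empty set as $\delta\to0$. Hence $|E_\delta|\to0$.
\qed

\section{Treatment of singular tensors}\label{sec:singular}
If $c_0=0$ or $m\in\{0,1\}$, the stress no longer determines the strain. The missing information is supplied by stationarity in $\alpha$ and $m$, which is part of the hypothesis of \cite{GR16}. Since the parameters vary from point to point, it reads
\begin{equation}\label{eq:stationary}
 C^\ast_{,\alpha}[q]\,\eps:\eps=C^\ast_{,m}[q]\,\eps:\eps=0\quad\text{almost everywhere.}
\end{equation}
We now define $Z=L[q]\eps$ with $L$ from the preceding proof, and we set $b=\tau_1\cdot\eps\tau_2$ and $p=s_1-s_2$.

\begin{proposition}[Singular laminates]
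Theorem~\ref{theorem:main} and Proposition~\ref{prop:order} remain true without positive definiteness, provided that both solutions satisfy \eqref{eq:stationary} and that $\int_D(b-b_h)(p-p_h)\sin2(\alpha-\alpha_h)\dx$ is added to $\Rem_3$.
\end{proposition}

\textbf{Proof.}
Write $Z=\diag(z_1,z_2)$ in the lamination frame. For $0<m<1$ and any strain, \eqref{eq:inverse} gives
\[
\begin{aligned}
 \sigma_{ii}&=k_iz_i, & \eps_{ii}&=(A^{-1}\sigma)_{ii}+\gamma(1-\theta)z_i,\\
 G&=\gamma\big((1-m)z_1^2+mz_2^2\big), &\qquad C^\ast_{,m}[q]\,\eps:\eps&=\gamma\theta(1-\theta)(z_2^2-z_1^2).
\end{aligned}
\]
By continuity at fixed strain these relations extend to $m\in\{0,1\}$, where $d>0$ forces $\theta<1$. Hence $|z_1|=|z_2|$, by \eqref{eq:parameters} if $0<m<1$ and by \eqref{eq:stationary} otherwise. The common value is $s/\theta$. Thus $\sigma=KZ$ and Lemma~\ref{lemma:strain} persist, except that $\eps$ has the additional summand $B=b(\tau_1\otimes\tau_2+\tau_2\otimes\tau_1)$.

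If $c_0>0$, then $b=0$. If $c_0=0$, we use that the diagonal entries of $Q^\top\eps Q$ have the $\alpha$-derivatives $2b$ and $-2b$, so that $C^\ast_{,\alpha}[q]\,\eps:\eps=4bp$. In either case $bp=0$, and likewise $b_hp_h=0$. The additional term in \eqref{eq:polarization} is therefore
\[
 \sigma_h:B-\sigma:B_h=-(bp_h+b_hp)\sin2(\alpha-\alpha_h)=(b-b_h)(p-p_h)\sin2(\alpha-\alpha_h).
\]
Like $Z$, the quantities $b$ and $p$ are linear in $\eps$ with coefficients that are smooth in $q$ on $\{d>0\}$. So the new term obeys the bound of Proposition~\ref{prop:order}(i). The rest of both proofs is unchanged.
\qed

\section{Conclusion}
The weighted estimate of Geihe and Rumpf follows from reciprocity and polarization. The angle drops out because both families of layers in an optimal laminate carry stresses of the same modulus. The argument is exact and does not expand the functional. It therefore yields the remainder in closed form and isolates the contribution of active density bounds.

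\begin{thebibliography}{CGLR18}

\bibitem[ABFJ97]{ABFJ97}
G.~Allaire, E.~Bonnetier, G.~Francfort, F.~Jouve:
Shape optimization by the homogenization method.
\emph{Numer. Math.} 76 (1997), 27--68.

\bibitem[AK93]{AK93}
G.~Allaire, R.\,V.~Kohn:
Optimal design for minimum weight and compliance in plane stress using extremal microstructures.
\emph{Eur. J. Mech. A Solids} 12 (1993), 839--878.

\bibitem[All02]{Al02}
G.~Allaire:
\emph{Shape Optimization by the Homogenization Method}. Springer, 2002.

\bibitem[BKR00]{BKR00}
R.~Becker, H.~Kapp, R.~Rannacher:
Adaptive finite element methods for optimal control of partial differential equations: basic concept.
\emph{SIAM J. Control Optim.} 39 (2000), 113--132.

\bibitem[BR01]{BR01}
R.~Becker, R.~Rannacher:
An optimal control approach to a posteriori error estimation in finite element methods.
\emph{Acta Numer.} 10 (2001), 1--102.

\bibitem[CGLR18]{CGLR18}
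S.~Conti, B.~Geihe, M.~Lenz, M.~Rumpf:
A posteriori modeling error estimates in the optimization of two-scale elastic composite materials.
\emph{ESAIM Math. Model. Numer. Anal.} 52 (2018), 1457--1476. arXiv:1511.04329.

\bibitem[FM86]{FM86}
G.\,A.~Francfort, F.~Murat:
Homogenization and optimal bounds in linear elasticity.
\emph{Arch. Rational Mech. Anal.} 94 (1986), 307--334.

\bibitem[GR16]{GR16}
B.~Geihe, M.~Rumpf:
A posteriori error estimates for sequential laminates in shape optimization.
\emph{Discrete Contin. Dyn. Syst. Ser. S} 9 (2016), 1377--1392.
Numbering refers to arXiv:1501.07461.

\bibitem[HH08]{HH08}
M.~Hinterm\"uller, R.\,H.\,W.~Hoppe:
Goal-oriented adaptivity in control constrained optimal control of partial differential equations.
\emph{SIAM J. Control Optim.} 47 (2008), 1721--1743.

\bibitem[Mic04]{Mi04}
A.\,G.\,M.~Michell:
The limits of economy of material in frame-structures.
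\emph{Philos. Mag.} 8 (1904), 589--597.

\bibitem[OV00]{OV00}
J.\,T.~Oden, K.\,S.~Vemaganti:
Estimation of local modeling error and goal-oriented adaptive modeling of heterogeneous materials. I.~Error estimates and adaptive algorithms.
\emph{J. Comput. Phys.} 164 (2000), 22--47.

\bibitem[Ped89]{Pe89}
P.~Pedersen:
On optimal orientation of orthotropic materials.
\emph{Struct. Optim.} 1 (1989), 101--106.

\end{thebibliography}
\end{document}
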